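# Caputo Fractional Gradient Descent on Convex Functions: A Sharp Threshold and Universal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caputo fractional gradient descent (CFGD) is known to descend a smoothed objective in one variable. With a fixed terminal, it converges to a Tikhonov regularized solution on quadratics. We determine what the fixed-terminal method does on smooth strongly convex functions of $d\ge4$ variables with condition number $\kappa$. For the Caputo gradient of order $\alpha$, the answer is governed by
$$\Lambda=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\big(1+(2-\alpha)^2(d-1)\big).$$
If $\Lambda<1$, the fractional stationary point is unique and CFGD converges to it linearly. If $\Lambda>1$, uniqueness can fail. For larger $\Lambda$, CFGD can follow any smooth vector field in a number of variables proportional to $\Lambda$, and this order is optimal. In particular, it can fail to converge from almost every starting point when $\kappa=1+O(d^{-1/2})$. If the correction of order $1+\alpha$ is included, this happens for every $\kappa>1$. For every fixed $\kappa>1$, any algorithm needs $2^{\Omega(d)}$ queries to find an approximate fractional stationary point. In contrast, the adaptive terminal method converges in every dimension under an explicit stepsize condition.

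## 1. Introduction

Gradient descent (GD) with a small stepsize decreases the objective at every iteration. On a smooth strongly convex function it therefore has a single limit, which it approaches at a rate that does not depend on the number of variables.

Fractional gradient descent replaces each partial derivative by a fractional one; see [6] for a survey. The $j$-th component of the direction then depends on the objective along a whole segment, running from the iterate to a terminal, parallel to the $j$-th axis. Two basic questions arise. Does the method still descend some function? Where does it converge?

Earlier work gives partial answers. With a fixed terminal, the stationary points generally differ from the ordinary ones [11, 16], which led to variants that move the terminal or the order [17]. Shin, Darbon and Karniadakis [12] introduced a scaled method, CFGD. They proved that in one variable its direction is the derivative of a smoothed objective. They also proved that on least squares problems the fixed-terminal method converges to a Tikhonov regularized solution. Aggarwal [1] obtained rates beyond quadratics for a terminal tied to the current gradient. The results of [7, 9] concern fractional memory in time, which is a different construction. Tarasov [14] observed that fractional gradient systems need not be ordinary gradient systems. To our knowledge, it has remained open whether convexity makes the fixed-terminal method converge.

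We answer this question. Our results are as follows.

- For the Caputo gradient of order $\alpha$, we find the exact condition number up to which the limit is unique and globally attracting (Theorem 3.1). It is $1+\frac{2}{(2-\alpha)\sqrt d}+O(1/d)$.
- We describe the dynamics above this threshold.
  1. Compact invariant sets have dimension at most $\Lambda+4$ (Theorem 3.2).
  2. Every smooth vector field in at most $c_\alpha\Lambda$ variables is realized on a globally attracting affine subspace. With the correction of order $1+\alpha$, this holds for up to $d/2$ variables and every $\kappa>1$ (Theorem 3.4).
  3. CFGD can fail to converge from almost every start. In general, then, it descends no function at all (Theorem 3.5).
- Finding a fractional stationary point requires exponentially many queries, whatever algorithm is used (Theorem 3.6).
- Moving the terminal removes the obstruction (Proposition 3.7).

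As an illustration, take $\alpha=1/2$. In every dimension, the method converges on all quadratics with $\kappa<3$. On general convex functions of $100$ variables, the threshold is $\kappa\approx1.14$. Orders close to one do not remove the problem: as $\alpha\to1$, the threshold tends to $(\sqrt d+1)/(\sqrt d-1)$, although GD itself has no threshold.

Our constructions steer a nonlocal derivative by changing the function away from the point of evaluation. This idea underlies the density theorems of [3, 4]. The realization of arbitrary dynamics on an attracting set is in the spirit of Smale's theorem on competing species [13].

Section 2 defines the method, Section 3 states the results, and Section 4 gives examples. The proofs are in the appendices.

## 2. Problem Setup and Method

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the coordinate vectors, and $\mathbf 1=(1,\dots,1)^\top$.

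### 2.1. Caputo Fractional Gradient Descent

Fix an order $\alpha\in(0,1)$, a parameter $\beta\in\mathbb R$ and a terminal $c\in\mathbb R^d$. Let $f_{j,x}(t)=f(x+(t-x_j)e_j)$ and $I(t)=t$. The direction defined in [12, Section 2.3] has components
$$V_j(x)=\frac{D^\alpha f_{j,x}(x_j)+\beta\,|x_j-c_j|\,D^{1+\alpha}f_{j,x}(x_j)}{D^\alpha I(x_j)}.$$
Here $D$ is the left or right Caputo derivative with terminal $c_j$, according to the sign of $x_j-c_j$.

Let $T$ be a random variable with density $\rho(t)=(1-\alpha)t^{-\alpha}$ on $(0,1)$. A linear substitution in the Caputo integrals gives, on either side of $c_j$,
$$V_j(x)=\mathbb E\,\partial_jf\big(x-T(x_j-c_j)e_j\big)+\beta(x_j-c_j)\,\mathbb E\,\partial_j^2f\big(x-T(x_j-c_j)e_j\big).\tag{2.1}$$
This formula also defines $V_j$ at $x_j=c_j$. CFGD is the iteration
$$x^{(k+1)}=x^{(k)}-\eta_kV(x^{(k)}).$$

In the non-adaptive version (NA-CFGD), the parameters $\alpha,\beta,c$ are fixed. We then translate so that $c=0$, and we call the zeros of $V$ *fractional stationary points*. The case $\beta=0$ is the scaled Caputo gradient of order $\alpha$. In the adaptive terminal version (AT-CFGD), step $k$ uses $c=x^{(k-L)}$ for a fixed integer $L\ge1$.

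Throughout, we set
$$s=\mathbb E(1-T)=\frac1{2-\alpha},\qquad a=s+\beta .$$
On a quadratic with Hessian $A$, the Jacobian of $V$ is the symmetric matrix $A+\gamma\operatorname{diag}(A)$, where $\gamma=a-1$. If $a\le0$, NA-CFGD already fails for quadratics with identity Hessian. We therefore assume $a>0$ in all results on NA-CFGD.

### 2.2. Objective Functions

For $q\in(0,1)$, let
$$\mathcal F_d(q)=\{f\in C^2(\mathbb R^d):\ \|\nabla^2f(x)-I_d\|\le q\ \text{ for all }x\}.$$
Up to a positive factor, these are the $C^2$ functions whose Hessians have spectrum in some $[m,M]$ with $M/m=\kappa=(1+q)/(1-q)$. We put
$$Q=\sqrt{s^2+d-1},\qquad \Lambda=\frac{q^2Q^2}{s^2}=q^2\big(1+(2-\alpha)^2(d-1)\big).$$
Note that $q^2d\le\Lambda\le4q^2d$.

## 3. Convergence Analysis: Strongly Convex Functions

### 3.1. The Threshold for Non-adaptive CFGD

When $\beta=0$, row $j$ of the Jacobian of $V$ comes from the Hessian along the $j$-th segment. The segments lie in different places, so their rows need not fit together into one well-conditioned symmetric matrix. The first theorem measures the loss exactly.

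**Theorem 3.1.** *Let $\beta=0$ and $d\ge4$.*

*(i) If $\Lambda<1$, every $f\in\mathcal F_d(q)$ has exactly one fractional stationary point $x^\circ$. With a constant stepsize $\eta\in(0,1/2]$, NA-CFGD satisfies*
$$\|x^{(k)}-x^\circ\|_\infty\le\big(1-\eta s(1-\sqrt\Lambda)\big)^k\,\|x^{(0)}-x^\circ\|_\infty .$$

*(ii) If $\Lambda>1$, some $C^\infty$ function in $\mathcal F_d(q)$ has at least three fractional stationary points.*

*Proof.* See Appendix B. ∎

In terms of the condition number, $\Lambda<1$ reads
$$\sqrt\kappa-\frac1{\sqrt\kappa}<\frac{2}{(2-\alpha)\sqrt{d-1}} .$$
Bounding the Hessian pointwise along each segment does not give this constant. We also need an inequality that limits how a Hessian row can vary along the segment (Lemma A.1).

### 3.2. Dynamics Above the Threshold

The same number $\Lambda$ limits how many degrees of freedom can persist.

**Theorem 3.2.** *Let $\beta=0$, $f\in\mathcal F_d(q)$, $\eta\in(0,1/2]$ and $G(x)=x-\eta V(x)$. Every compact set $K$ with $G(K)=K$ has Hausdorff dimension at most $\Lambda+4$.*

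*Proof.* See Appendix C. ∎

Within a constant fraction of this dimension, any dynamics can occur. To state this, we need a class of maps.

**Definition 3.3.** A $C^\infty$ map $\Phi:\mathbb R^n\to\mathbb R^n$ is *admissible* if, for every $i$,
$$|\Phi_i|\le1,\qquad\partial_i\Phi_i\ge0,\qquad\|\nabla\Phi_i\|\le3,\qquad\|\nabla^2\Phi_i\|\le9 .$$

Fix a smooth odd function $\sigma$ with $\sigma(t)=t$ on $[-\frac12,\frac12]$, $|\sigma|\le1$, $0\le\sigma'\le1$ and $|\sigma''|\le2$. Let $W$ be a smooth vector field, and let $\varepsilon>0$ satisfy $\varepsilon\|\nabla W_i\|\le1$ and $\varepsilon\|\nabla^2W_i\|\le1$ everywhere. Then
$$\Phi_i(y)=\sigma\big(y_i+\varepsilon W_i(y)\big)\tag{3.1}$$
is admissible. For small $\varepsilon$, we have $\Phi(y)-y=\varepsilon W(y)$ on $[-\frac14,\frac14]^n$. Thus, after rescaling space and time, every smooth vector field on a compact cube has the form $\Phi(y)-y$.

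Given $n\le d/2$, split $\{1,\dots,d\}$ into groups $\mathcal G_1,\dots,\mathcal G_n$ of sizes $N_i\ge\lfloor d/n\rfloor$. For $u\in\mathbb R^d$, let $\bar u\in\mathbb R^n$ be the vector of group means. For $y\in\mathbb R^n$, let $y^\sharp\in\mathbb R^d$ equal $y_i$ on $\mathcal G_i$.

**Theorem 3.4.** *There are constants $c_\alpha\in(0,\frac18]$, depending only on $\alpha$, and $r\in(0,1)$, depending only on $\alpha,\beta,q$, with the following property. Suppose that*
$$\beta=0\ \text{ and }\ 1\le n\le c_\alpha\Lambda,\qquad\text{or}\qquad\beta\ne0\ \text{ and }\ 1\le n\le d/2 .$$
*For every admissible $\Phi$ on $\mathbb R^n$ there is a $C^\infty$ function $f\in\mathcal F_d(q)$ with minimizer $a\mathbf 1$ such that, writing*
$$x=\mathbf 1+ru,\qquad v(u)=\frac{V(\mathbf 1+ru)}{ar},$$
*the following statements hold.*

*(i) $v(y^\sharp)=(y-\Phi(y))^\sharp$ for all $y\in[-1,1]^n$.*

*(ii) If $\|v(u)\|_\infty\le\xi\le1$, then $\|u-\bar u^\sharp\|_\infty\le4\xi$ and $\|\bar u-\Phi(\bar u)\|_\infty\le33\xi$. In particular, the fractional stationary points are exactly the points $\mathbf 1+ry^\sharp$ with $y=\Phi(y)$.*

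*(iii) $V$ is smooth and globally Lipschitz. For every sufficiently small constant stepsize, all trajectories of NA-CFGD are bounded, and $u-\bar u^\sharp\to0$ geometrically along them.*

*Proof.* See Appendix D. ∎

By (i), on the attracting subspace NA-CFGD is exactly Euler's method for $\dot y=\Phi(y)-y$ in $[-1,1]^n$. The scale $r$ of this motion does not shrink as $d$ grows.

Taking $W=0$ in (3.1) gives an $n$-dimensional cube of stationary points, so Theorem 3.2 has the right order. Taking a rotating field gives the next result.

**Theorem 3.5.** *Suppose that $\beta=0$ and $\Lambda\ge2/c_\alpha$, or that $\beta\ne0$ and $d\ge4$. Then there are a $C^\infty$ function $f\in\mathcal F_d(q)$ with exactly one fractional stationary point, and a number $\eta_0>0$, with the following property. For every sequence $\eta_k\in(0,\eta_0]$ with $\sum_k\eta_k=\infty$, the iterates of NA-CFGD have no limit for Lebesgue almost every $x^{(0)}$.*

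*Proof.* See Appendix E. ∎

For this $f$ and a small constant stepsize, no continuous function decreases strictly at every nonstationary step. If one did, all limit points of a bounded trajectory would be stationary, and every trajectory would converge. Hence the one-variable smoothing theorem [12, Theorem 2.3] has no counterpart with a single smoothed objective in several variables.

### 3.3. The Cost of Finding a Fractional Stationary Point

One might hope to restore convergence by line search, momentum or averaging. We rule out all such remedies, even with a generous oracle. A *query* at $x$ returns the restrictions of $f$ to all $d$ coordinate lines through $x$. This includes $f(x)$, $\nabla f(x)$, and the Caputo gradients at $x$ of all orders and with all terminals.

**Theorem 3.6.** *Fix $\alpha$, $\beta$ and $q\in(0,1)$. There are $c_1,C_1>0$ such that the following holds for all large $d$. Consider the $C^\infty$ functions in $\mathcal F_d(q)$ whose minimizer is $a\mathbf 1$ and which have a fractional stationary point in $[0,2]^d$. Suppose a randomized algorithm finds, for each such function and with probability at least $2/3$, a point with $\|V(x)\|_\infty\le d^{-C_1}$. Then it makes at least $2^{c_1d}$ queries in the worst case.*

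*Proof.* See Appendix F. ∎

### 3.4. Adaptive Terminal CFGD

These obstructions arise because the segments stay long. If the terminal follows the iterates, a standard energy argument for multi-step inertial methods applies (compare [10]). It gives an explicit sufficient condition for convergence, which [12, Theorem 3.3] leaves conditional even for quadratics.

**Proposition 3.7.** *Let $f\in\mathcal F_d(q)$, $\beta\in\mathbb R$ and $L\ge1$. Suppose the constant stepsize satisfies*
$$0<\eta(1+q)\Big(\tfrac12+L(1-s+|\beta|)\Big)<1 .$$
*Then AT-CFGD converges linearly to the minimizer of $f$ from all initial points, at a rate independent of $d$.*

*Proof.* See Appendix G. ∎

## 4. Examples

### 4.1. An Unstable Minimizer

Take $\beta=1-s$, so that $a=1$ and $\gamma=0$. On every quadratic, CFGD is then exactly GD. Now let $d=4$ and let $q>0$ be arbitrarily small. The function constructed for Theorem 3.5 equals $\frac12\|x-\mathbf 1\|^2$ near its minimizer $\mathbf 1$, which is also its only fractional stationary point. Nevertheless, almost no trajectory converges.

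A constant schedule with $\gamma=0$ is allowed in the adaptive order theorem [12, Theorem 3.4]. That theorem therefore does not extend to $\mathcal F_d(q)$ for any $q>0$ and $d\ge4$.

### 4.2. A Single Quadrature Point

The one-point Gauss–Jacobi implementation of [12] replaces $T$ by its mean $1-s$. The covariance term in Appendix B then vanishes, and the rest of that proof is unchanged. So Theorem 3.1 holds for this implementation, with the same threshold, for all $d\ge2$.

### 4.3. A Common Segment

Suppose all components are averaged along one segment, which gives the direction $\mathbb E\,\nabla f((1-T)x)$. Its Jacobian is $\mathbb E[(1-T)\nabla^2f((1-T)x)]$. This matrix is symmetric, with spectrum in $[s(1-q),s(1+q)]$. The direction is therefore the gradient of a strongly convex function in every dimension. For $\beta=0$, the failures above come from using a different segment for each coordinate.

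**Remark 4.1.** The threshold $\Lambda=1$ is exact for convergence to a limit independent of the start. We locate the onset of outright non-convergence only up to a factor depending on $\alpha$. For $d=2,3$, the proof of Theorem 3.1 gives (ii) for all $\alpha$ and (i) at least for $\alpha\le2/3$.

## Appendix A. Basic Calculations

**Lemma A.1.** *Let $\psi\in C^2(\mathbb R^d)$ satisfy $\|\nabla^2\psi\|\le1$. Fix $x$ and $j$, and put $h(t)=\nabla^2\psi(x-tx_je_j)e_j$. For every unit vector $w$,*
$$\big|\mathbb E[(T-\mathbb ET)\,h_j(T)]\big|\le(1+\alpha)\,s\;\mathbb E\big[1-\langle w,h(T)\rangle\big].$$

*Proof.* Put $\delta(t)=1-\langle w,h(t)\rangle\ge0$. If $x_j=0$, then $h$ is constant and the claim is clear. Assume $x_j\ne0$.

The two functions $\phi=\frac12\|\cdot\|^2\pm\psi$ are convex with $2$-Lipschitz gradient. They therefore satisfy
$$\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle\ge\tfrac14\|\nabla\phi(x')-\nabla\phi(x)\|^2 .$$
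Expanding both gives the known interpolation inequality (see [15])
$$\Big|\psi(x')-\psi(x)-\tfrac12\langle\nabla\psi(x')+\nabla\psi(x),x'-x\rangle\Big|\le\tfrac14\Big(\|x'-x\|^2-\|\nabla\psi(x')-\nabla\psi(x)\|^2\Big).$$
Take $x'=x-\ell x_je_j$ with $0<\ell\le1$, and divide by $x_j^2$. Since $\int_0^\ell\langle w,h\rangle\le\|\int_0^\ell h\|\le\ell$, we obtain
$$\Big|\int_0^\ell\big(t-\tfrac\ell2\big)h_j(t)\,dt\Big|\le\frac14\Big(\ell^2-\Big\|\int_0^\ell h\Big\|^2\Big)\le\frac\ell2\int_0^\ell\delta(t)\,dt.\tag{A.1}$$

The function $m_0(t)=2s\rho(t)(1-\alpha+\alpha/t)$ is positive and decreasing. Hence there is a positive measure $\mu$ on $(0,1]$ with $\mu([t,1])=m_0(t)$. Direct integration gives
$$m_1(t):=\int_{[t,1]}\frac\ell2\,d\mu(\ell)=\frac t2m_0(t)+\frac12\int_t^1m_0=s\rho(t)(1+\alpha-\alpha t),$$
and
$$t\,m_0(t)-m_1(t)=\rho(t)\big(t-(1-\alpha)s\big)=\rho(t)(t-\mathbb ET).$$
Integrate (A.1) against $\mu$. Fubini's theorem applies because $|t-\ell/2|\le\ell/2$ for $t\le\ell$ and $m_1$ is integrable. We find
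$$\Big|\int_0^1\rho(t)(t-\mathbb ET)h_j(t)\,dt\Big|\le\int_0^1m_1\delta\le(1+\alpha)s\int_0^1\rho\,\delta .\qquad∎$$

The next lemma describes the response of (2.1) to a small bump. Let $\mathcal D$ be the operator (2.1) in one variable with $c=0$. For $x>0$,
$$\mathcal Dg(x)=(1-\alpha)x^{\alpha-1}\int_0^x\big(g'(t)+\beta xg''(t)\big)(x-t)^{-\alpha}dt .$$
Fix a nonzero $b\in C_c^\infty((-4,-3))$ with $b\ge0$. Set
$$(\nu,\tau_0)=\begin{cases}(\alpha,\ \tfrac18)&\text{if }\beta=0,\\[2pt] \big(1+\alpha,\ \min\{\tfrac18,\tfrac{|\beta|}{24}\}\big)&\text{if }\beta\ne0.\end{cases}$$
For $0<\tau\le\tau_0$, define $b_\tau(x)=b((x-1)/\tau)$ and $\omega(z)=\tau^\nu(\mathcal Db_\tau)(1+\tau z)$.

**Lemma A.2.** *There is $C=C(\alpha,\beta)$, independent of $\tau$, such that $|\omega|\le C$ on $\mathbb R$. On $[-2,2]$ we also have $|\omega|\ge1/C$ and $|\omega'|+|\omega''|\le C$.*

*Proof.* For $z\le-4$ we have $\omega(z)=0$. For $z>-4$, put $x=1+\tau z$, so that $\frac12\le x\le5+z$. Then
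$$\omega(z)=(1-\alpha)x^{\alpha-1}\int_{-4}^z\big(\tau^{\nu-\alpha}b'(t)+\beta x\tau^{\nu-\alpha-1}b''(t)\big)(z-t)^{-\alpha}dt .$$
The integrals of $b'$ and $b''$ against $(z-t)^{-\alpha}$ are $O((5+z)^{-\alpha})$. This gives the global bound.

For $|z|\le2$, integration by parts gives
$$\omega(z)=\alpha(1-\alpha)x^{\alpha-1}\int_{-4}^{-3}\frac{b(t)}{(z-t)^{2+\alpha}}\Big[(1+\alpha)\beta x\tau^{\nu-\alpha-1}-\tau^{\nu-\alpha}(z-t)\Big]dt .$$
Here $1\le z-t\le6$ and $\frac34\le x\le\frac54$. If $\beta=0$, the bracket is at most $-1$. Otherwise it has the sign of $\beta$ and modulus at least $|\beta|/2$. This proves the lower bound. Differentiating the formula gives the bounds on $\omega'$ and $\omega''$. ∎

## Appendix B. Proof of Theorem 3.1

**(i)** Write $f=\frac12\|x\|^2-q\psi$ with $\|\nabla^2\psi\|\le1$. Fix $x$ and $j$, and let $h$ be as in Lemma A.1. By (2.1), $V$ is $C^1$, with
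$$\partial_jV_j=s-q\,\mathbb E[(1-T)h_j(T)],\qquad\partial_iV_j=-q\,\mathbb Eh_i(T)\quad(i\ne j).\tag{B.1}$$
Let $w$ be the unit vector with $w_j=s/Q$ and $w_i=\pm1/Q$ for $i\ne j$, with signs chosen so that $w_i\,\mathbb Eh_i\ge0$. Put $\bar\delta=\mathbb E[1-\langle w,h\rangle]\ge0$. Since $1-T=s-(T-\mathbb ET)$, Lemma A.1 gives
$$\mathbb E[(1-T)h_j]+\sum_{i\ne j}|\mathbb Eh_i|=Q(1-\bar\delta)-\mathbb E[(T-\mathbb ET)h_j]\le Q-\big(Q-(1+\alpha)s\big)\bar\delta .$$
For $d\ge4$,
$$Q^2/s^2=1+(2-\alpha)^2(d-1)\ge4\ge(1+\alpha)^2 .$$
The inequality $Q/s\ge1+\alpha$ also holds for $d\ge2$ when $\alpha\le2/3$. In these cases,
$$\partial_jV_j-\sum_{i\ne j}|\partial_iV_j|\ge s-qQ=s(1-\sqrt\Lambda).$$

We also have $\eta\,\partial_jV_j\le\eta s(1+q)\le1$. Hence every absolute row sum of the Jacobian of $x-\eta V(x)$ is at most $1-\eta s(1-\sqrt\Lambda)$. This map is a contraction for $\|\cdot\|_\infty$, which proves (i).

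**(ii)** We give the segments very different lengths and let the Hessian depend on the scale.

Choose $q'<q$ with $q'Q>s$. Let $w^{(j)}$ be the unit vector with $j$-th entry $s/Q$ and all other entries $1/Q$. Let $R_j$ be a symmetric orthogonal matrix with $R_je_j=w^{(j)}$. Fix $\zeta\in C_c^\infty((-2,2))$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. For large $H$, define $p\in\mathbb R^d$ by $p_j=e^{4jH}$, and set
$$\psi(z)=\frac12\sum_{j=1}^d\zeta\Big(\frac{\log\|z\|}H-4j\Big)\langle R_jz,z\rangle,\qquad f(x)=\tfrac12\|x\|^2-q'\psi(x-p)-\langle g,x\rangle .$$
The vector $g$ is chosen below.

The summands of $\psi$ are smooth and are supported in disjoint shells. The first and second derivatives of the cutoffs are $O(H^{-1}\|z\|^{-1})$ and $O(H^{-1}\|z\|^{-2})$. Thus $\|\nabla^2\psi\|\le1+O(1/H)$, and $f\in\mathcal F_d(q)$ for large $H$.

If $T>e^{-H}$, then $\nabla^2\psi(-Tp_je_j)=R_j$. The probability of this event tends to one. As $H\to\infty$, the Jacobian of $V$ at $p$ therefore tends to the matrix with diagonal entries $s-q's^2/Q$ and off-diagonal entries $-q'/Q$. Its eigenvalues are
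$$s-q'Q<0\ \text{ on }\mathbf 1,\qquad s+q'(1-s^2)/Q>0\ \text{ on }\mathbf 1^\perp .$$
Fix $H$ so large that the Jacobian determinant at $p$ is negative.

The vector $g$ only adds the constant $-g$ to $V$. By the inverse function theorem and Sard's theorem, we can choose $g$ so that $0$ is a regular value of $V$ and $V$ has a zero near $p$ with negative determinant. Since $V(x)-sx$ is bounded, $V$ has Brouwer degree one on large balls. It must then have at least two zeros with positive determinant as well. ∎

## Appendix C. Proof of Theorem 3.2

We use the theorem of Douady and Oesterlé [5]. Let $G$ be a $C^1$ map, and let $K$ be compact with $G(K)=K$. If the product of the $k$ largest singular values of $DG$ is less than one on $K$, then $\dim_HK\le k$.

Let $k=\lfloor q^2d/s^2\rfloor+1$. Since $q^2d/s^2=\Lambda+q^2(s^{-2}-1)$, we have $k\le\Lambda+4$. If $k>d$, there is nothing to prove.

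By (B.1), each row of $DV-sI_d$ has norm at most $q$. So this matrix has Frobenius norm at most $q\sqrt d$. For every $d\times k$ matrix $P$ with orthonormal columns, it follows that
$$\|DG\,P\|_F\le(1-\eta s)\sqrt k+\eta q\sqrt d .$$
Let $P$ consist of the leading right singular vectors of $DG$. By the arithmetic–geometric mean inequality, the product of the $k$ largest singular values is at most $\big(1-\eta s+\eta q\sqrt{d/k}\big)^k<1$. ∎

## Appendix D. Proof of Theorem 3.4

We place one bump on each coordinate segment and let the other coordinates control its height. Constants denoted by $C$ depend only on $\alpha$ and $\beta$.

**Step 1: the function.** Let $\tau\in(0,\tau_0]$ and $\theta\in(0,1]$, to be chosen in Step 5. Put
$$r=\theta\tau,\qquad z=\frac{x-\mathbf 1}\tau=\theta u .$$
Fix smooth functions $\pi,\chi:\mathbb R\to[0,1]$ such that $\pi=0$ on $[-1,1]$, $\pi=1$ outside $(-2,2)$, $\chi(0)=1$, and $\chi=0$ on $[1,\infty)$. Define
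$$\chi_j(z)=\chi\Big(\sum_{l\ne j}\pi(z_l)\Big).$$
This function equals one if $|z_l|\le1$ for all $l\ne j$. It vanishes if $|z_l|\ge2$ for some $l\ne j$.

The gradient and Hessian of $\chi_j$ are bounded independently of $d$. Indeed, $\pi\ge0$ implies $(\pi')^2\le2\|\pi''\|_\infty\pi$. So $\sum_{l\ne j}\pi'(z_l)^2\le2\|\pi''\|_\infty$ on the support of $\chi_j$. The Hessian of the inner sum is diagonal and bounded.

For $j\in\mathcal G_i$, let $y^{(j)}\in\mathbb R^n$ be the vector of group means of $u$ computed without $u_j$. Set
$$g_j=b(z_j)\,\chi_j(z)\,\frac{\Phi_i(y^{(j)})}{\omega(\theta y_i^{(j)})},\qquad f(x)=\tfrac12\|x-a\mathbf 1\|^2-ar\tau^\nu\sum_{j=1}^dg_j .\tag{D.1}$$
The number $\theta y_i^{(j)}$ is a mean of coordinates $z_l$ with $l\ne j$, so it lies in $[-2,2]$ on the support of $\chi_j$. By Lemma A.2, $g_j$ is a smooth function supported in
$$S_j=\{z:\ -4\le z_j\le-3,\ \ |z_l|\le2\text{ for }l\ne j\}.$$
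These sets are disjoint, and a line parallel to a coordinate axis meets at most one of them. None contains a multiple of $\mathbf 1$, so $\nabla f(a\mathbf 1)=0$.

Since $N_i-1\ge d/(4n)$, the linear map $z\mapsto y^{(j)}$ has norm at most $2\theta^{-1}\sqrt{n/d}$. The product rule gives $\|\nabla_z^2g_j\|\le C(1+n/(\theta^2d))$. Because the supports are disjoint,
$$\|\nabla^2f-I_d\|\le C_2\,\tau^{\nu-1}\Big(\theta+\frac n{\theta d}\Big),\qquad C_2=C_2(\alpha,\beta).\tag{D.2}$$

**Step 2: the direction.** The quadratic part of (D.1) contributes $a(x_j-1)$ to $V_j$, that is, $u_j$ to $v_j$. The remaining part is smooth and supported in $[\frac12,\frac32]^d$. For large $|x_j|$, the probability that $(1-T)x_j\in[\frac12,\frac32]$ is $O(1/|x_j|)$. Hence (2.1) shows that $v(u)-u$ is smooth and bounded, with bounded derivative.

Suppose that
$$z_j<-2,\qquad\text{or}\qquad z_l\ge-3\ \text{ for all }l.\tag{D.3}$$
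Then every $g_l$ with $l\ne j$ vanishes near the $j$-th segment. In the first case this is because the terminal has $z_j=-1/\tau\le-8$, so $z_j<-2$ on the whole segment. In the second case it is because $b$ vanishes near $z_l$.

In $g_j$, only the factor $b(z_j)$ depends on $x_j$. Under (D.3), we therefore have
$$v_j(u)=u_j-\omega(z_j)\,\chi_j(z)\,\frac{\Phi_i(y^{(j)})}{\omega(\theta y_i^{(j)})},\qquad|v_j(u)-u_j|\le R-1.\tag{D.4}$$
Here $R=R(\alpha,\beta)\ge2$ is supplied by Lemma A.2.

**Step 3: the cube $\|u\|_\infty\le R$.** Assume $\theta\le\theta_0$, where $\theta_0=\theta_0(\alpha,\beta)\le1/R$ is small. On this cube, (D.3) holds and $\chi_j=1$.

Fix $i$ and the means of the other groups. Let $\Phi_i[t']$ be the value of $\Phi_i$ when its $i$-th argument is $t'$. For $j\in\mathcal G_i$,
$$v_j=u_j-F(u_j,y_i^{(j)}),\qquad F(t,t')=\frac{\omega(\theta t)}{\omega(\theta t')}\,\Phi_i[t'].\tag{D.5}$$
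Taking $u=y^\sharp$ proves (i).

By Lemma A.2, we can choose $\theta_0$ so that, on $[-R,R]^2$, the quotient in (D.5) lies in $(0,2]$ and its first partial derivatives are at most $\frac14$ in modulus. Since $|\Phi_i|\le1$ and $0\le\partial_i\Phi_i\le3$,
$$|\partial_1F|\le\tfrac14,\qquad-\tfrac14\le\partial_2F\le\tfrac{25}4 .\tag{D.6}$$
For $j,l\in\mathcal G_i$ we have $y_i^{(j)}-y_i^{(l)}=-(u_j-u_l)/(N_i-1)$. The mean value theorem then gives
$$v_j-v_l=\lambda\,(u_j-u_l),\qquad\lambda=1-\partial_1F+\frac{\partial_2F}{N_i-1}\in\big[\tfrac12,8\big].\tag{D.7}$$

**Step 4: statements (ii) and (iii).** Let $\|v(u)\|_\infty\le\xi\le1$. If some $z_j<-2$, then $u_j<-R$, and (D.4) gives $v_j<-1$, a contradiction. So (D.3) holds for all $j$, and (D.4) gives $\|u\|_\infty\le R$.

By (D.7), coordinates in one group differ by at most $4\xi$. Thus $u_j$ and $y_i^{(j)}$ are within $4\xi$ of $\bar u_i$. By (D.5) and (D.6),
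$$|v_j-(\bar u_i-\Phi_i(\bar u))|\le32\xi .$$
This proves the estimates in (ii). The description of the stationary points follows from the case $\xi=0$ and from (i).

For (iii), the iteration reads $u\leftarrow u-\eta a\,v(u)$. Let $B\ge1$ bound $\|v(u)-u\|_\infty$, and take $\eta a\le\min\{\frac18,\frac1{\theta B}\}$. A coordinate with $z_j\ge-2$ has $z_j\ge-3$ after one step. A coordinate with $z_j<-2$ has $v_j<-1$, so $u_j$ increases by at least $\eta a$.

After finitely many steps, therefore, all coordinates satisfy $z_j\ge-3$ and continue to do so. From then on, (D.4) gives
$$\|u^{(k+1)}\|_\infty\le(1-\eta a)\|u^{(k)}\|_\infty+\eta a(R-1).$$
The trajectory thus enters the cube of Step 3 and stays there. By (D.7), each further step multiplies the differences within a group by a factor in $[0,1-\eta a/2]$.

**Step 5: the parameters.** It remains to make the right side of (D.2) at most $q$.

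If $\beta=0$, take $\tau=\tau_0$ and
$$\theta_1=\min\Big\{\theta_0,\frac{\tau_0^{1-\alpha}}{2C_2}\Big\},\qquad\theta=\theta_1q,\qquad c_\alpha=\frac{\theta_1^2}4 .$$
Then $n\le c_\alpha\Lambda\le\theta^2d\le d/2$, and the bound in (D.2) is at most $2C_2\tau_0^{\alpha-1}\theta\le q$.

If $\beta\ne0$, then $\nu-1=\alpha>0$. Take $\theta=\theta_0$, and choose $\tau\le\tau_0$ so that $C_2\tau^\alpha(\theta_0+1/\theta_0)\le q$.

In both cases, $r=\theta\tau$ depends only on $\alpha,\beta,q$. ∎

## Appendix E. Proof of Theorem 3.5

Apply Theorem 3.4 with $n=2$ and the admissible map
$$\Phi(y)=\big(\tanh(2y_1-2y_2),\ \tanh(2y_1+2y_2)\big).$$

**The only fixed point is $0$.** The map commutes with rotation by a right angle. It is therefore enough to exclude fixed points with $0<y_1<1$ and $y_2\ge0$. The first equation gives $y_1\le2y_1-2y_2$, so $y_2\le y_1/2$. The second gives $y_2\ge\tanh(2y_1)\ge y_1\tanh2>y_1/2$, a contradiction.

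Hence $u=0$ is the only zero of $v$. Since $\sum\eta_k=\infty$, any convergent trajectory converges to it.

**Few trajectories reach it.** Let $E=\{y^\sharp:y\in\mathbb R^2\}$ and $J=Dv(0)$. By (D.5) and $\Phi(0)=0$, the matrix $J$ acts on $E$ as $I_2-D\Phi(0)$, whose symmetric part is $-I_2$. On vectors with zero group means, $J$ multiplies the coordinates in $\mathcal G_i$ by $1+2/(N_i-1)$. Consider the quadratic form
$$\mathcal B(h)=\|\bar h\|^2-\|h-\bar h^\sharp\|^2 .$$
Its derivative along $\dot h=-Jh$ is at least $2\|\bar h\|^2+2\|h-\bar h^\sharp\|^2$, which is positive definite.

By continuity of $Dv$, there are a ball $U$ around $0$ and a number $\eta_0>0$ such that a step with $\eta\le\eta_0$ does not decrease $\mathcal B(u-u')$ for $u,u'\in U$. Since $v$ is smooth and Lipschitz, we may reduce $\eta_0$ so that every step is a diffeomorphism of $\mathbb R^d$.

Let $Z_k$ be the Borel set of values of $u^{(k)}$ from which the trajectory stays in $U$ and converges to $0$. Along two such trajectories, $\mathcal B$ of the difference is nondecreasing and tends to $0$. So $\mathcal B(u-u')\le0$ for $u,u'\in Z_k$.

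Because $\mathcal B>0$ on $E\setminus\{0\}$, the set $Z_k$ meets each translate of $E$ in at most one point. By Fubini's theorem it is null, and so is its preimage under the first $k$ steps. The union of these preimages contains every starting point of a convergent trajectory. ∎

## Appendix F. Proof of Theorem 3.6

We use Babichenko's lower bound for approximate fixed points [2]. It extends the bound of Hirsch, Papadimitriou and Vavasis [8] to randomized algorithms. We state it after rescaling to the cube $\Omega=[-\frac14,\frac14]^n$.

> There are absolute constants $\lambda_0,c_0>0$ and $\xi_0\in(0,\frac14]$ with the following property for large $n$. Suppose a randomized algorithm evaluates an unknown map $\Psi:\Omega\to\Omega$ that is $\lambda_0$-Lipschitz for $\|\cdot\|_\infty$, and returns, with probability at least $2/3$, a point with $\|y-\Psi(y)\|_\infty\le\xi_0$. Then it needs at least $2^{c_0n}$ evaluations in the worst case.

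Take $n=\lfloor c_\alpha\Lambda\rfloor$ if $\beta=0$, and $n=\lfloor d/2\rfloor$ otherwise. In both cases $n$ is of order $d$. Extend $\Psi$ to $\mathbb R^n$ by first projecting onto $\Omega$.

**Smoothing.** Let $\ell=\xi_0/\lambda_0$. For $k=0,\dots,n$, tile $\mathbb R^n$ by cubes of side $\ell$ with vertices in $\ell\mathbb Z^n+\frac{k\ell}{n+1}\mathbf 1$. Each coordinate of a point is closer than $\ell/(2n+2)$ to the walls of at most one tiling. So in at least one tiling, the point lies at depth at least $\ell/(2n+2)$ in its cube.

Give each cube $P$ a product cutoff $\varphi_P$ with values in $[0,1]$. Choose it to be supported in the interior of $P$ and equal to one at depth at least $\ell/(2n+2)$. With $y_P$ the center of $P$, define
$$\widetilde\Psi=\frac{\sum_P\varphi_P\,\Psi(y_P)}{\sum_P\varphi_P}.$$
The denominator is at least one, and at most $n+1$ terms are nonzero at any point. Thus $\widetilde\Psi$ is smooth, takes values in $\Omega$, and satisfies $\|\widetilde\Psi-\Psi\|_\infty\le\xi_0/2$. Its first and second derivatives are bounded by a polynomial in $n$.

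Define $\Phi$ by (3.1) with $W(y)=\widetilde\Psi(y)-y$. It is admissible for some $\varepsilon\le\frac12$ that is inverse polynomial in $n$ and independent of $\Psi$. Let $f$ be given by (D.1). By Brouwer's theorem and Theorem 3.4, $f$ belongs to the class in the statement.

**Simulating a query.** A coordinate line meets at most one set $S_j$. Inside that set, $y^{(j)}$ either stays fixed or moves parallel to an axis by at most $4/\theta$, which is a constant. It therefore meets the interiors of $O(1)$ cubes of each tiling. A query can thus be answered exactly with $O(dn)$ evaluations of $\Psi$.

**Recovering a fixed point.** Choose $C_1$ so that $d^{-C_1}\le ar\varepsilon\xi_0/66$ for large $d$. If $\|V(x)\|_\infty\le d^{-C_1}$, then Theorem 3.4(ii) shows that $y=\bar u$ satisfies
$$\|y-\Phi(y)\|_\infty\le\varepsilon\xi_0/2 .$$
If $y_i>\frac12$, then $0<y_i+\varepsilon W_i(y)\le y_i-\varepsilon/4$. This gives $y_i-\Phi_i(y)\ge\varepsilon/4$, which is impossible. The case $y_i<-\frac12$ is symmetric.

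Hence $\sigma$ acts as the identity in (3.1), and $\|y-\widetilde\Psi(y)\|_\infty\le\xi_0/2$. It follows that $\|y-\Psi(y)\|_\infty\le\xi_0$, and the same holds for the projection of $y$ onto $\Omega$. The algorithm therefore makes at least $2^{c_0n}/O(dn)\ge2^{c_1d}$ queries. ∎

## Appendix G. Proof of Proposition 3.7

Put $M=1+q$, $\Gamma=1-s+|\beta|$ and $\Delta_k=x^{(k+1)}-x^{(k)}$. By (2.1),
$$|V_j(x)-\partial_jf(x)|\le\Gamma M|x_j-c_j|$$
for any terminal. With $c=x^{(k-L)}$, this gives
$$\big\|\nabla f(x^{(k)})+\Delta_k/\eta\big\|\le\Gamma M\sum_{i=1}^L\|\Delta_{k-i}\|.\tag{G.1}$$
Define
$$\mathcal E_k=f(x^{(k)})-\min f+\frac{\Gamma M}2\sum_{i=1}^L(L+1-i)\|\Delta_{k-i}\|^2 .$$
The descent lemma, (G.1) and Young's inequality yield
$$\mathcal E_{k+1}\le\mathcal E_k-\Big(\frac1\eta-\frac M2-L\Gamma M\Big)\|\Delta_k\|^2 .$$
The coefficient in parentheses is positive by assumption.

Strong convexity gives $f-\min f\le\|\nabla f\|^2/(2(1-q))$. Together with (G.1), this shows that $\mathcal E_k\le C\sum_{i=0}^L\|\Delta_{k-i}\|^2$, with $C$ independent of $d$. For $k\ge L$, it follows that
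$$\mathcal E_{k+1}\le\mathcal E_k\le C'(\mathcal E_{k-L}-\mathcal E_{k+1}),$$
with $C'$ independent of $d$. So $\mathcal E_k$ contracts by the factor $C'/(1+C')$ every $L+1$ steps. By strong convexity, the iterates converge linearly to the minimizer. ∎
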